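# On the Smallest Weight Function for the Modified k-Spatial Medians Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified k-spatial medians clustering selects the $k\le K$ that minimizes $w(k)W_k$, where $W_k$ is the least mean distance to $k$ centers. We ask how slowly $w$ may grow if the selected number is never to exceed the number of components of the population. For every mixture of $m$ log-concave distributions on $R^p$, or of $m$ unimodal distributions on the line with finite mean, we prove that $W_{k+1}\ge W_k/3$ for $k\ge m$. The proportions, scales and overlaps are arbitrary. In the unimodal case the constant is sharp, and a weight function never overestimates if and only if it at least triples at every step. The required growth factor is $p/\log 2+O(1)$ for star unimodal components in $R^p$, and its threshold is 2 for log-concave components moved far apart. It follows that every fixed weight function needs a separation exponential in $K$ to count uniform clusters on the line, while a rule based on successive ratios needs only a linear one.

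*Keywords:* Cluster analysis; k-spatial medians clustering; Number of clusters; Unimodality; Localization.

## 1. INTRODUCTION

Let $F$ be a distribution on $R^p$ with a finite moment of order $r\ge1$, and let $F_n$ be the empirical distribution of $n$ independent observations from $F$. For a finite set $A$ of centers, put

$$d(x,A)=\min_{a\in A}\|x-a\|,\qquad W(A,F)=\int d(x,A)^r\,dF,\qquad W_k=W_k(F)=\inf_{|A|\le k}W(A,F),$$

where the norm is Euclidean. The case $r=1$ is the k-spatial medians clustering, and $r=2$ is the k-means clustering. Given an integer $K\ge2$ and a positive weight function $w$, the modified procedure

(i) finds the smallest $k=k_n$ that minimizes $w(k)W_k(F_n)$ over $k\le K$, and

(ii) partitions the observations around $k_n$ optimal centers.

Write $k^*$ for the number obtained when $F$ replaces $F_n$. Following work of Rost (1995) on k-means, Jhun and Jin (2000) proposed this procedure for $r=1$. They proved, under a uniqueness condition, that $k_n\to k^*$ almost surely. Since $k^*$ is itself defined through $w$, it remains to decide which weights relate $k^*$ to the number of groups in the population.

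Earlier results treat a single group or separated groups. Marriott (1971) and Krzanowski and Lai (1988) derived power weights from a uniform population. Tibshirani, Walther and Hastie (2001) proved that, for $r=2$, the uniform distribution minimizes $W_k/W_1$ among log-concave distributions on the line. Kamgar-Parsi and Kamgar-Parsi (2025) analysed the weight $w(k)=k$ for k-means on disjoint balls of equal size. Bhattacharyya, Kannan and Kumar (2020) recovered the number of clusters by other methods, under conditions on separation and on the smallest proportion. Without separation the natural requirement is one-sided, as in Donoho (1988): the procedure should not report more groups than there are.

In this paper we determine exactly the weights that meet this requirement for unimodal groups on the line. The same weights suffice for log-concave groups in every dimension. The main step is a sharp lower bound on $W_{m+1}/W_m$ for mixtures of $m$ arbitrarily overlapping components. We also treat star unimodal groups and separated groups, and we show that any fixed weight function requires exponential separation.

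## 2. LOWER BOUNDS FOR THE CRITERION AND THE WEIGHT

We use two standard descriptions of a single group; see Dharmadhikari and Joag-Dev (1988).

A distribution is *$\alpha$-unimodal* (Olshen and Savage, 1970) if it is the law of $z+U^{1/\alpha}Z$, where $z$ is fixed and $U$ is uniform on $[0,1]$ and independent of the random vector $Z$. By Khinchine's theorem, 1-unimodality on the line is ordinary unimodality. On $R^p$, the $p$-unimodal distributions are called *star unimodal*. They include all densities that are nonincreasing along every ray from $z$.

A distribution is *convex* (Borell, 1975) if it is a point mass, or if it has a density $f$ on a convex support of dimension $j$ with $f^{-1/j}$ convex. It is *$(-1)$-concave* if this holds with $f^{-1/(j+1)}$ in place of $f^{-1/j}$. Both classes are closed under linear maps and under conditioning on convex sets. Log-concave distributions and multivariate $t$ distributions with finite mean belong to both.

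Let $\mathcal C$ be the class of distributions on $R^p$ that are convex or 1-unimodal. A mixture of $m$ components means $F=\sum_{i=1}^m\pi_iF_i$ with all $\pi_i>0$. All mixtures below are assumed to have a finite moment of order $r$.

**Theorem 2.1.** *Let $r\ge1$ and let $F$ be a mixture of $m$ members of $\mathcal C$. Every finite set $A$ with more than $m$ points contains a point $a$ such that*

$$W(A\setminus\{a\},F)\le 3^r\,W(A,F).$$

*Consequently*

$$W_{k+1}(F)\ge 3^{-r}\,W_k(F)\qquad\text{for all }k\ge m. \tag{2.1}$$

*For every $m$, $p$ and $r$, the constant in (2.1) is best possible at $k=m$.*

**Proof:** Given in the Appendix. □

Thus, if the k-spatial medians criterion falls by more than a factor 3 between $m$ and $m+1$ centers, the population is not a mixture of $m$ log-concave distributions. The following construction gives the sharpness.

**Example 2.1** Let $G$ be a nonatomic distribution on the unit ball. Take points $z_1=0,z_2,\dots,z_m$ at mutual distances at least 3, and put

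$$F_\epsilon=\frac{1-\epsilon}{m}\sum_{i=1}^m\delta_{z_i}+\epsilon G .$$

The atom at 0 and $G$ together form one component. As $\epsilon\to0$, the numbers $W_k$ with $k<m$ stay bounded away from zero. Sets of $m$ centers with cost $O(\epsilon)$ must converge to $\{z_1,\dots,z_m\}$, so $W_m/\epsilon\to\int\|x\|^rdG$. Adding a center $a$ to $\{z_1,\dots,z_m\}$ gives

$$\liminf_{\epsilon\to0}\frac{W_m}{W_{m+1}}\ \ge\ R:=\frac{\int\|x\|^r\,dG}{\int\min(\|x\|,\|x-a\|)^r\,dG}. \tag{2.2}$$

Hence $k^*>m$ for small $\epsilon$ whenever $m<K$ and $w(m+1)<R\,w(m)$.

If $G$ is uniform on $[0,1]$ and $a=2/3$, all components are 1-unimodal and $R=3^r$. The atoms are not essential. Replacing $\delta_{z_i}$ by the law of $z_i+\eta X$, with $X\sim G$, changes each $W_k^{1/r}$ by at most $\eta$. On the line this gives $m$ unimodal densities with disjoint supports. □

Call $w$ *safe* for a class of distributions if $k^*\le m$ for every $m$ and every mixture of $m$ members of the class.

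**Theorem 2.2.** *For $r\ge1$ and any $p$, the following are equivalent:*

(i) *$w$ is safe for $\mathcal C$;*

(ii) *$w$ is safe for the unimodal densities on the line;*

(iii) *$w(k+1)\ge3^r\,w(k)$ for $1\le k<K$.*

*If the inequalities in (iii) are strict and $F$ is a mixture of $m$ members of $\mathcal C$ with $W_K>0$, then almost surely $k_n\le m$ for all large $n$.*

**Proof:** Given in the Appendix. □

With $w(1)=1$, the smallest safe weight for these classes is therefore $3^{k-1}$ for spatial medians and $9^{k-1}$ for means. For $r=1$, the power weight $k^\varepsilon$ is safe exactly when $\varepsilon\ge\log3/\log\{K/(K-1)\}$. For $K=9$ this bound is about 9.33.

### Other shapes of clusters

Star unimodality is a weak requirement in high dimension, and the weight must grow faster. Put $\beta_p=(1-2^{-1/p})^{-1}$.

**Theorem 2.3.** *Let $r=1$ and $p\ge3$. Every mixture of $m$ star unimodal distributions on $R^p$ satisfies $W_k\le\beta_{p+1}W_{k+1}$ for $k\ge m$. A weight function is safe for this class if $w(k+1)\ge\beta_{p+1}w(k)$ for all $k<K$, and only if $w(k+1)>\beta_p\,w(k)$ for all $k<K$.*

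**Proof:** Given in the Appendix. □

For $p\ge 3$, both $\beta_p$ and $\beta_{p+1}$ lie between $p/\log2$ and $p/\log2+2$.

The growth factor is smaller for $(-1)$-concave components that are far apart. Part (i) below is a counterpart for spatial medians of the theorem of Tibshirani, Walther and Hastie (2001). It holds in every dimension and allows heavy tails.

**Theorem 2.4.** *Let $r=1$.*

(i) *If $G$ is $(-1)$-concave on $R^p$ with finite mean $\mu$, then for every $k\ge2$,*

$$k\,W_k(G)\ \ge\ \int\|x-\mu\|\,dG\ \ge\ W_1(G). \tag{2.3}$$

*Equality holds throughout for the uniform distribution on a segment.*

(ii) *Fix $m\le K$, proportions $\pi_i>0$, and $(-1)$-concave distributions $G_1,\dots,G_m$ with finite means, not all point masses. Let $F=\sum\pi_iG_i(\cdot-z_i)$. If $w(k+1)>2w(k)$ for all $k<K$, then $k^*=m$ whenever the points $z_i$ are sufficiently far apart.*

(iii) *If $w(m+1)<2w(m)$ for some $m<K$, the conclusion of (ii) fails for some uniform distributions on intervals, taken in equal proportions.*

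**Proof:** Given in the Appendix. □

### The price of a fixed weight function

A rapidly growing weight also merges groups that are plainly distinct. For $L\ge1$, let $\mathcal F(K,L)$ consist of the mixtures, in equal proportions, of at most $K$ uniform distributions on intervals of length at most 1 whose midpoints are at least $L$ apart. We compare $k^*$ with the rule

$$\tilde k(F)=\max\{k\le K:\ W_{k-1}(F)>4^r\,W_k(F)\},\qquad W_0=\infty .$$

A small ratio $W_k/W_{k-1}$ was used as a clusterability condition by Ostrovsky, Rabani, Schulman and Swamy (2012). Theorem 2.1 supplies a threshold that is valid without separation.

**Theorem 2.5.** (i) *Let $r=1$. If one fixed weight function makes $k^*$ equal to the number of intervals for every $F\in\mathcal F(K,L)$, then*

$$L>2^{K-2}/K .$$

(ii) *Let $r\ge1$, and let $F$ be a mixture of $m\le K$ members of $\mathcal C$ with $W_K>0$. Then $\tilde k(F)\le m$. Moreover, $\tilde k(F)=m$ if there are points $z_1,\dots,z_m$ with*

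$$\min_{i\ne j}\|z_i-z_j\|>10\Big(\frac{S}{\min_i\pi_i}\Big)^{1/r},\qquad S=\sum_i\pi_i\int\|x-z_i\|^r\,dF_i .$$

*Almost surely, the same conclusions hold for $\tilde k(F_n)$ for all large $n$. In particular, for $r=1$ this rule is correct throughout $\mathcal F(K,L)$ when $L>5K/2$.*

**Proof:** Given in the Appendix. □

## 3. EXAMPLES

The theorems above concern weights fixed in advance. The first example shows that the data dependent exponent of Jhun and Jin (2000) can also overestimate. The second limits any improvement of Theorem 2.1 for log-concave components.

**Example 3.1** Let $r=1$. The population version of that exponent is

$$\varepsilon^*=\frac1{K-1}\sum_{k=2}^K\frac{\log(W_1/W_k)}{\log k}.$$

For two intervals of equal length, Jhun and Jin found that $w(k)=k^{\varepsilon^*}$ selects two clusters for $3\le K\le20$. Consider instead

$$F=\tfrac12\,\mathrm{Uniform}(0,1)+\tfrac12\,\mathrm{Uniform}(3,\tfrac{13}4).$$

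Here $W_1\ge1$ and $W_3\le3/32$, while $W_2=5/32$ by (A.7) below. The density is bounded and compactly supported, so $kW_k$ stays between two positive constants. Hence $\varepsilon^*\to1$ as $K\to\infty$. Since $3W_3<2W_2<W_1$, the procedure selects at least three clusters for every sufficiently large $K$. □

**Example 3.2** Let $F=(1-\epsilon)\delta_0+\epsilon\,\mathrm{Uniform}(-1,1)$, which has two log-concave components. As $\epsilon\to0$, one center is forced to the origin, and a second center can help on one side only. Therefore

$$\frac{W_2}{\epsilon}\to\frac{1+3^{-r}}{2(r+1)},\qquad \frac{W_3}{\epsilon}\le\frac{3^{-r}}{r+1},$$

so that $\liminf W_2/W_3\ge(3^r+1)/2$. For k-means on mixtures of log-concave distributions, the best constant in place of $3^r$ thus lies between 5 and 9. □

## 4. CONCLUSIONS

To avoid overestimating the number of unimodal groups on the line, the modified k-spatial medians clustering needs a weight that at least triples at each step. Such a weight also suffices for log-concave groups in any dimension, however they overlap. Even separated uniform groups force the weight to double. No choice of a fixed weight can therefore avoid exponential separation, although a comparison of successive values of the criterion does.

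Two constants are not determined exactly here. For overlapping log-concave components and $r=1$, the smallest safe growth factor lies between 2 and 3. For star unimodal components with $p\ge3$, it lies between $\beta_p$ and $\beta_{p+1}$.

## APPENDIX

We use two forms of the localization lemma of Lovász and Simonovits (1993).

**(L1)** (Bobkov and Melbourne, 2014, Theorem 1.2.) If $G$ is convex and two continuous $G$-integrable functions have positive integrals, then both have positive integrals under some convex distribution supported on a segment.

**(L2)** (Fradelizi and Guédon, 2004, Theorems 1 and 2.) Let $f_1,f_2$ be continuous on a compact interval. Consider the $(-1)$-concave distributions $\nu$ on it with $\int f_1d\nu\ge0$, and assume that there is one. The maximum of $\int f_2d\nu$ over them is attained either at a point mass, or at a distribution with $\int f_1d\nu=0$ that has density $\ell^{-2}$ on a subinterval, where $\ell$ is positive and affine.

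Put $q=r+1$ and $\kappa=3^r-1$. For $b\ge2$ and $u\ge-1$, define

$$I_b(u)=\int_{-1}^u\{(x+b)^r-|x|^r\}\,dx,\qquad J(u)=\kappa\int_{-1}^u|x|^r\,dx .$$

**Lemma A.1.** *Let $v=(2/b)^q$. Then*

(a) *$I_2(u)\le J(u)$ for $u\le0$;*

(b) *$I_2(u)\le J(u)+\kappa/q$ for all $u$;*

(c) *$I_2(u)\le\frac74J(u)$ and $I_b(u)\le\frac{4+3v}{3v}J(u)$ for all $u$.*

**Proof:** The ratio of the integrands of $I_b$ and $J$ increases on $[-1,0)$ and decreases on $(0,\infty)$. Hence $I_b/J$ increases on $(-1,0]$. Since $I_2(0)/J(0)=(2^q-2)/\kappa$ and $2\cdot2^r\le3^r+1$, we get (a).

For $b=2$ the integrands agree at $x=1$. So the maximum of $I_2-J$ on $[0,\infty)$ is $I_2(1)-J(1)=(3\kappa-2\kappa)/q$. This gives (b).

For (c), put $t=2/b\le1$. We have $(t+2)^r-t^r\le\kappa$, so for $x\ge1$ the ratio of the integrands is at most $t^{-r}\le1/v$. It therefore suffices to treat $0\le u\le1$. Put $T=1+u^q\le2$. Then

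$$qJ(u)=\kappa T,\qquad qI_b(u)=(u+b)^q-(b-1)^q-T .$$

Hölder's inequality and convexity give

$$(u+b)^q\le T(1+b^{q/r})^r=T\{1+2(2/v)^{1/r}\}^r\le3^{r-1}(1+4/v)\,T .$$

Convexity also gives $(2-t)^{q/2}+t^{q/2}\ge2$, whence $(b-1)^q=(2-t)^q/v\ge(2-\sqrt v)^2/v$. Using $T\le2$ and $3^{r-1}=1+(\kappa-2)/3$, we obtain

$$\frac{I_b(u)}{J(u)}\le\frac{\kappa-2}{\kappa}\cdot\frac{4+v}{3v}+\frac2\kappa\cdot\frac{8-(2-\sqrt v)^2}{4v}.$$

The right side is a convex combination of two fractions. At $v=1$ they equal $5/3$ and $7/4$. In general $8-(2-\sqrt v)^2\le5+3v$, so both are at most $(4+3v)/(3v)$. □

Let $0\le\theta\le3/7$ and $\sigma=7\theta/3$. Adding $\sigma$ times the inequality $\frac47I_2\le J$ to $1-\sigma$ times (b) yields

$$(1-\theta)I_2(u)-J(u)\le(1-\sigma)\kappa/q. \tag{A.1}$$

Now fix a finite set $A$ with at least two points. Write

$$D(x)=d(x,A),\qquad g_a(x)=d(x,A\setminus\{a\})^r-D(x)^r\quad(a\in A).$$

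The function $g_a$ is continuous and nonnegative. It vanishes outside the open Voronoi cell $V_a$ of $a$. These cells are convex and disjoint.

**Lemma A.2.** *For distinct $a,a'\in A$ and $z\in R^p$, there is $\theta\in[0,1]$ such that*

$$\Phi=\theta g_a+(1-\theta)g_{a'}-\kappa D^r$$

*has a nonpositive integral, with respect to length, over every segment starting at $z$.*

**Proof:** Let $c\in A$, and let $H$ be a segment of length $|H|$ in the closure of $V_c$, with an endpoint $x_0\ne c$. Put $\rho=\|x_0-c\|$ and $\rho'=d(x_0,A\setminus\{c\})$. At the point of $H$ at distance $h$ from $x_0$, the triangle inequality gives $D\ge|h-\rho|$ and $d(\cdot,A\setminus\{c\})\le h+\rho'$. Substituting $h=\rho(1+x)$, we get for $\lambda\ge0$

$$\int_H(\lambda g_c-\kappa D^r)\le\rho^q\{\lambda I_b(u)-J(u)\},\qquad b=1+\frac{\rho'}\rho,\quad u=\frac{|H|}\rho-1. \tag{A.2}$$

If $x_0$ lies on the boundary of $V_c$, then $\rho'=\rho>0$ and $b=2$.

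Suppose first that $z\notin V_a\cup V_{a'}$, and take $\theta=1/2$. A segment from $z$ can enter either cell only at a boundary point. By (A.2) and $I_2\le\frac74J$, each of the two cells contributes a nonpositive amount. Elsewhere $\Phi\le0$.

By symmetry it remains to treat $z\in V_a$. Put

$$\delta=\|z-a\|,\quad \delta'=d(z,A\setminus\{a\}),\quad v=\Big(\frac{2\delta}{\delta+\delta'}\Big)^q,\quad\theta=\frac{3v}{4+3v},\quad\sigma=\frac{7\theta}3 .$$

Then $\theta\le3/7$ and

$$(1-\theta)(1-v)=1-\sigma. \tag{A.3}$$

Parametrize a segment from $z$ by arc length as $[0,y]$. If it misses $V_{a'}$, apply (A.2) with $x_0=z$ to its part in $V_a$ and use Lemma A.1(c). When $\delta=0$ this case is trivial, since $\theta=0$.

Otherwise the segment leaves $V_a$ at some $s>0$ and enters $V_{a'}$ at some $s'\ge s$. Put $\rho=D(s)$. By (A.1) and (A.2),

$$\int_{s'}^y\Phi\le(1-\sigma)\kappa D(s')^q/q .$$

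On $[s,s']$ we have $\Phi=-\kappa D^r$. Since $D$ is 1-Lipschitz, $D(s')^q\le\rho^q+q\int_s^{s'}D^r$. Hence

$$\int_s^y\Phi\le(1-\sigma)\kappa\rho^q/q. \tag{A.4}$$

Next apply (A.2) to $[0,s]$, taking the boundary point $s$ as $x_0$. With $u=s/\rho-1$, this gives

$$\int_0^s\Phi\le-\rho^q\{J(u)-\theta I_2(u)\}.$$

In view of (A.4), it is enough to show that $J(u)-\theta I_2(u)\ge(1-\sigma)\kappa/q$.

If $u\ge0$, then $J(u)\ge\kappa/q$, and the claim follows from $\theta I_2\le\frac74\theta J\le\sigma J$.

If $u<0$, the triangle inequality gives $0<\rho-s\le\delta$ and $\rho+s\ge\delta'$. Therefore

$$|u|=\frac{2(\rho-s)}{(\rho-s)+(\rho+s)}\le\frac{2\delta}{\delta+\delta'},$$

and so $J(u)=(1-|u|^q)\kappa/q\ge(1-v)\kappa/q$. Lemma A.1(a) and (A.3) give the claim. □

**Proof of Theorem 2.1** Call $a\in A$ *costly* for $G$ if $\int g_a\,dG>\kappa\int D^r\,dG$. We claim that at most one center is costly for any $G\in\mathcal C$ with a finite moment of order $r$.

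Let $G$ be the law of $z+UZ$, and let $a\ne a'$. Given $Z\neq0$, this law is uniform on a segment starting at $z$. The number $\theta$ in Lemma A.2 does not depend on the segment, and $\Phi(z)\le0$ by continuity. Hence $\int\Phi\,dG\le0$, so $a$ and $a'$ are not both costly.

Let $G$ be convex, and suppose that $a$ and $a'$ are both costly. By (L1), both are costly for some convex distribution on a segment. Such a distribution is a point mass or has a density with convex reciprocal. It is therefore unimodal on its line, hence 1-unimodal, which contradicts the previous paragraph. The claim follows.

Since $|A|>m$, some $a\in A$ is costly for none of $F_1,\dots,F_m$. For this center,

$$W(A\setminus\{a\},F)=W(A,F)+\sum_i\pi_i\int g_a\,dF_i\le(1+\kappa)W(A,F).$$

Taking the infimum over sets of $k+1$ points gives (2.1). Example 2.1, placed on a line in $R^p$, gives the sharpness. □

**Proof of Theorem 2.2** Under (iii), inequality (2.1) makes $w(k)W_k$ nondecreasing for $m\le k\le K$, in every dimension. This gives (i) and (ii). If (iii) fails, Example 2.1 shows that both fail.

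By Minkowski's inequality, $|W_k(F_n)^{1/r}-W_k(F)^{1/r}|$ is at most the Wasserstein distance of order $r$ between $F_n$ and $F$. This distance tends to zero almost surely, so

$$W_k(F_n)\to W_k(F)\quad\text{almost surely, for all }k. \tag{A.5}$$

Under the additional assumptions, $w(k)W_k>w(m)W_m$ for $m<k\le K$. By (A.5), these finitely many inequalities eventually hold for $F_n$. □

**Proof of Theorem 2.3** Put $\gamma=\beta_{p+1}-1=(2^{1/(p+1)}-1)^{-1}$, and note that $\gamma\le(p+1)/\log2\le\frac32(p+1)$. Fix a mode $z$ and distinct $a,a'\in A$. For $c\in\{a,a'\}$ put

$$\theta_c=\frac{\|c-z\|}{\|a-z\|+\|a'-z\|}.$$

We shall show that on every segment $[0,y]$ starting at $z$,

$$\int_0^y(\theta_ag_a+\theta_{a'}g_{a'}-\gamma D)\,x^{p-1}dx\le0. \tag{A.6}$$

The proof of Theorem 2.1 then applies to the laws of $z+U^{1/p}Z$, with $\gamma$ in place of $\kappa$. It gives the stated inequality and the sufficient condition.

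It is enough to treat each cell separately. Let the segment meet $V_c$ in an interval with endpoints $s<t$, and put $\rho=D(s)$. Since $g_c\le\|a-a'\|$, we have $\theta_cg_c\le\|c-z\|\le s+\rho$. If $s+\rho=0$ there is nothing to prove, so rescale to make $s+\rho=1$. On $[s,t]$ we then have $D(x)\ge|x-1|$ and $\theta_cg_c\le1$.

*Case $s=0$.* Consider

$$\Psi(t)=\int_0^t(\gamma|x-1|-1)\,x^{p-1}dx .$$

The integrand has the signs $+,-,+$, so the only local minimum on $(0,\infty)$ is at $t_0=1+1/\gamma=2^{1/(p+1)}$. There $\Psi(t_0)=\gamma(2-t_0^{p+1})/\{p(p+1)\}=0$. Thus $\Psi\ge0$, as required.

If $s>0$, then $s$ is a boundary point of the cell, and the triangle inequality gives $g_c(x)\le2\min(x-s,\rho)$. With $\varphi(x)=\min\{1,\,2(1-s),\,2(x-s)_+\}$, it suffices to prove that

$$\Psi_s(t)=\int_s^t\{\gamma|x-1|-\varphi(x)\}\,x^{p-1}dx\ge0 .$$

*Case $0<s\le1/2$.* The expression in braces decreases on $[s,1]$, so we need only consider $t\ge1$. Put $\omega=1/(2s)\ge1$. Integration by parts and the bound on $\gamma$ give

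$$\begin{aligned}\Psi_s(t)-\Psi(t)&=\int_0^1(1-\varphi)\,x^{p-1}dx-\gamma\int_0^s(1-x)\,x^{p-1}dx\\&\ge\frac{s^p}p\Big\{\int_0^1(1+\omega\xi)^p\,d\xi-\frac32\Big(p+1-\frac p{2\omega}\Big)\Big\}.\end{aligned}$$

At $\omega=1$ the last braces equal $(2^{p+1}-1)/(p+1)-\frac34(p+2)$, which is nonnegative for $p\ge3$. Their derivative in $\omega$ is at least $p\int_0^1\xi(1+\xi)\,d\xi-3p/4>0$. Hence $\Psi_s(t)\ge0$.

*Case $1/2<s<1$.* Substitute $x=2s-1+2(1-s)\xi$. Up to a positive constant, the integrand becomes that of $\Psi_{1/2}$ multiplied by $(x/\xi)^{p-1}$. This factor is positive and decreasing in $\xi$. Since $\Psi_{1/2}\ge0$, integration by parts gives $\Psi_s\ge0$. This proves (A.6).

For the necessary condition, use Example 2.1 with $G$ the law of $U^{1/p}Z$, where $Z$ is uniform on a small spherical cap about a unit vector $e$. Take $a=\lambda e$ with $\lambda=(2-2^{-p})^{-1/p}$. As the cap shrinks, the numerator in (2.2) remains $p/(p+1)$ and the denominator tends to

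$$\frac p{p+1}-2\int_{\lambda/2}^\lambda(1-x^p)\,dx=\frac p{p+1}(1-\lambda).$$

Thus $R\to(1-\lambda)^{-1}>\beta_p$. □

**Proof of Theorem 2.4** (i) The second inequality in (2.3) is immediate. For the uniform distribution on a segment of length $h$, all three terms equal $h/4$.

Consider next the measure $x^{-2}dx$ on $[e^{-h},e^h]$; normalization does not affect (2.3). Its median is $1/\cosh h$, and its optimal cost with one center is $2\log\cosh h$. This cost is unchanged when the interval is multiplied by a positive number. Any $k$ centers divide the interval into at most $k$ subintervals, whose logarithmic lengths add up to $2h$. Since $\log\cosh x$ is convex and $x^{-2}\log\cosh x$ decreases for $x>0$,

$$kW_k\ge2k^2\log\cosh(h/k)\ge8\log\cosh(h/2).$$

The mean is $\mu=h/\sinh h$, and

$$\int|x-\mu|\,x^{-2}dx=2\Big\{\log\frac{\sinh h}h+h\coth h-1\Big\}.$$

Subtract this from $8\log\cosh(h/2)$. The difference tends to 0 as $h\to0$, and its derivative is

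$$2h\Big(\frac1h-\frac1{\sinh h}\Big)^2\ge0 .$$

By affine invariance, (2.3) now holds for every density of the form $\ell^{-2}$ in (L2).

Let $G$ be $(-1)$-concave on a compact interval with mean 0, and let $|A|\le k$. Apply (L2) with $f_1(x)=x$ and $f_2(x)=|x|-x-k\,d(x,A)$. An admissible point mass lies at some $x\ge0$, where $f_2\le0$. The other extremal distributions have mean 0, so $\int f_2d\nu\le0$ by the case just proved. Hence $\int f_2dG\le0$, which is (2.3). Translation, and conditioning on $[-N,N]$ with $N\to\infty$, extend it to every $(-1)$-concave distribution on the line with finite mean.

Finally let $X\sim G$ on $R^p$. Let $\Theta$ be uniform on the unit sphere and independent of $X$, so that $E|\langle\Theta,x\rangle|=c\|x\|$ for a constant $c>0$. Applying the result on the line to each projection gives

$$cE\|X-\mu\|=E|\langle\Theta,X-\mu\rangle|\le kE\min_{a\in A}|\langle\Theta,X-a\rangle|\le kc\,E\,d(X,A).$$

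(ii) Put $S_0=\sum\pi_iW_1(G_i)>0$, so that $W_m\le S_0$. Suppose that the $z_i$ are at least $L$ apart, and let $L\to\infty$. For every $A$,

$$d(z_i,A)\le W(A,F)/\pi_i+\int\|x\|\,dG_i .$$

So sets of bounded cost have a center within a bounded distance $M$ of each $z_i$. In particular $W_k\to\infty$ for $k<m$.

Take such a set with $m+j$ points, $j\ge1$, and let $A_i$ be its part within distance $L/3$ of $z_i$. For large $L$ we have $1\le|A_i|\le j+1$. Also $d(x,A)=d(x,A_i)$ when $\|x-z_i\|\le L/6-M/2$, and $d(x,A_i)\le\|x-z_i\|+M$ everywhere. Integrability and (i) give

$$W_{m+j}\ge\sum_i\pi_iW_{j+1}(G_i)-o(1)\ge\frac{S_0}{j+1}-o(1).$$

Since $w(m+j)>2^jw(m)\ge(j+1)w(m)$, we obtain $k^*=m$ for large $L$.

(iii) Mix, in equal proportions, uniform distributions on $m$ intervals with gaps at least 2 and lengths $h_i\le1$, where $\sum h_i\le4$. Then

$$W_m=\frac1{4m}\sum_ih_i. \tag{A.7}$$

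Indeed, the midpoints attain this value. If some interval has no center at distance less than 1, the cost is at least $1/m$. Otherwise each interval has exactly one such center, and all other centers are more than 1 away from it. On that interval, $D$ is then at least the distance to the projection of its own center onto the interval. This proves (A.7).

Take $h_1=1$ and $h_2=\dots=h_m=h$. Placing two centers in the first interval shows that

$$\frac{W_m}{W_{m+1}}\ge\frac{1+(m-1)h}{1/2+(m-1)h}.$$

The right side tends to 2 as $h\to0$. So for small $h$ we have $w(m+1)W_{m+1}<w(m)W_m$, however large the gaps are. □

**Proof of Theorem 2.5** (i) The mixtures just constructed belong to $\mathcal F(K,L)$ when their gaps are large. Hence $w(k+1)\ge2w(k)$ for all $k<K$, and $w(K)\ge2^{K-1}w(1)$.

Now take $K$ unit intervals whose consecutive midpoints are exactly $L$ apart. Then $W_1\le KL/2$. The density is at most $1/K$, so any $K$ centers satisfy $P(D\le t)\le2t$, which gives $W_K\ge1/4$. For $k^*=K$ we need $w(1)W_1>w(K)W_K$. Therefore $KL/2>2^{K-3}$.

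(ii) By Theorem 2.1, $W_{k-1}\le3^rW_k<4^rW_k$ for $m<k\le K$. Hence $\tilde k(F)\le m$, which also settles $m=1$.

Let $m\ge2$ and $\Delta=\min_{i\ne j}\|z_i-z_j\|$. Any $m-1$ centers leave some $z_i$ at distance at least $\Delta/2$. Minkowski's inequality and the separation condition give

$$W_{m-1}^{1/r}\ge(\min_i\pi_i)^{1/r}\Delta/2-S^{1/r}>4S^{1/r}\ge4W_m^{1/r}.$$

Thus $\tilde k(F)=m$. The inequalities that give these conclusions are strict, so by (A.5) they eventually hold for $F_n$.

For $F\in\mathcal F(K,L)$ and $r=1$, take the $z_i$ to be the midpoints. Then $S\le1/4$ and $\min_i\pi_i\ge1/K$, which gives the last assertion. □
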